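# Inducing Montague Grammars with Bounded Types from a Small Semantic Treebank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many annotated sentences are needed to learn a compositional semantics written in the full simply typed λ-calculus. Our grammars have at most $p$ rules and types of bounded size. Their λ-terms may be arbitrarily large and may copy or discard arguments. For logical forms of size at most $L$ over a fixed signature, we prove that after $O((pL\log L+\log\frac1\delta)/\varepsilon)$ random parsed examples, with probability $1-\delta$, *every* such grammar that fits the examples has error at most $\varepsilon$. The constant depends on the type bound and is very large. When the order of conjuncts is not annotated, there is a type bound for which no learner can save more than a factor $O(\log^6 L)$, at constant $\delta$. A similar upper bound holds for coverage when the syntax is unknown too. The results concern the amount of data, not running time.

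## Introduction

In this paper we ask how much annotation is needed to learn meaning when the composition operations are unrestricted. Muresan, Muresan, and Klavans (2004) induce constraint-based grammars from at most one fully annotated example per rule, supported by weakly annotated data. They achieve this by keeping meaning simple: representations are flat, composition only equates atomic features, and phrases are annotated with their semantic heads. Formal semantics since Montague (1973), and semantic parsers such as that of Zettlemoyer and Collins (2005), use typed λ-terms instead. Is a small treebank still enough?

There is reason for doubt. Compositionality with no restriction at all is vacuous (Zadrozny 1994). Even one simple type can have infinitely many terms, and a huge term can yield a tiny logical form, because other rules may discard its parts or feed it identity functions. Occam's razor (Blumer *et al.* 1987) therefore gives a bound that grows with the size of the unknown terms, and it applies only to learners that prefer small terms.

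We show that it is enough to bound the number $p$ of rules and the size of the types. Over a fixed signature we obtain the following.

1. A term of bounded type has only $O(L\log L)$ bits of influence on logical forms of size at most $L$, however large the term is (Theorem 1).
2. Hence any grammar within these bounds that fits $O(pL\log L/\varepsilon)$ random parsed sentences is, with high probability, accurate on logical forms of that size. No phrase meanings, alignments or preference for small terms are needed. With unknown syntax, a similar bound guarantees coverage (Theorem 2).
3. A parsed corpus generated by such a grammar, with logical forms of size at most $L$, can be reconstructed from $O(pL\log L)$ of its examples. Without the size bound, some finite subset still implies the whole corpus (Theorem 3).
4. For a suitable type bound, and with unordered conjuncts, the two bounds for parsed examples are optimal up to a power of $\log L$ (Theorem 4).

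Earlier positive results restrict the rules or the terms. Shinohara (1994) and Kanazawa (1996) identify length-bounded formal systems and $k$-valued categorial grammars in the limit. Kanazawa (2001) studies the recovery of word meanings from sentence meanings. Distributional learners handle subclasses of linear λ-term grammars and of copying tree grammars (Yoshinaka & Kanazawa 2011; Yoshinaka 2012). For unrestricted terms, it is known that a fixed normal form separates the terms of a type into finitely many classes (Statman 1982; Padovani 1995). Counting the elements of Statman's finite models gives an iterated exponential in $L$, whose height grows with the order of the type. We know of no earlier sample bound polynomial in $L$ for this class, for any learner.

Our proof builds on the intersection types of Parys (2014; 2019), which estimate the *size* of a normal form by marking arguments as productive or unproductive. Our weight is essentially his value of a derivation, and our completeness proof follows his expansion of closed redexes. We need the normal form itself. So we record in the type *which* linear term an unproductive argument is, translate the remainder exactly, and count the translations. Translations directed by intersection types appear in Bucciarelli *et al.* (1999), Kobayashi, Inaba, and Tsukada (2014), and Asada and Kobayashi (2016).

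We first define the grammars and state the capacity theorem. The next section proves it by factoring each meaning into boundedly many pieces. We then derive the induction theorems, and close with the lower bounds.

## Theoretical Concepts

Simple types are built with $\to$ from finitely many base types, one of which is $t$. The size $\|\alpha\|$ of a type is its number of occurrences of base types. Terms are simply typed λ-terms over a finite set $\Sigma$ of constants of any order. We write $M=N$ for βη-equality. A *leaf* is an occurrence of a constant or variable, not counting binders. Logarithms are binary.

We use three standard facts. First, β-reduction terminates. Second, each term has a unique *long normal form*, obtained from its β-normal form by η-expansion. Third, in a closed normal term, the type of each variable is a subexpression of the type of the term or of one of its constants.

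**Definition 1.** A *logical form* is a closed long normal term $u$ of type $t$. Its size $|u|$ is its number of leaves. Logical forms are compared by a fixed equivalence $\sim$ that preserves size, such as identity, or identity up to the order and grouping of conjuncts.

**Definition 2.** A *Montague grammar* is a context-free grammar over a finite vocabulary $V$ in which each nonterminal $A$ has a type $\alpha_A$, and the start symbol has type $t$. A rule for $A$ whose right-hand side has the nonterminals $B_1,\dots,B_n$ carries a closed term of type $\alpha_{B_1}\to\dots\to\alpha_{B_n}\to\alpha_A$. The *meaning* of a parse tree is the logical form obtained by applying these terms bottom-up.

**Example.** A semantic molecule with $k$ head variables can be read as a term with $k$ arguments of type $e$ and a result of type $t$. The rule that forms "smart student" then carries $\lambda A\,N\,x.\,Ax\wedge Nx$. Definition 2 also allows generalized quantifiers, coordination that copies a subject, and rules that discard an expletive.

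**Assumption 1.** Grammars have at most $p$ rules. A number $s$ bounds the number of base types, the size of the type of each constant, and the size of the type of each rule.

Nothing is assumed about the terms. Throughout, $L\ge2$.

**Definition 3.** We consider two kinds of examples.

- A *parsed example* is a pair $(d,u)$ of a parse tree and a logical form. The rules and types are fixed, and only the terms are unknown. Its size is $|u|$. A grammar *covers* it if the meaning of $d$ is equivalent to $u$.
- An *unparsed example* is a pair $(w,u)$ of a sentence and a logical form. The rules, types and terms are all unknown. Its size is $\max(|w|,|u|)$. A grammar covers it if some parse tree of $w$ has a meaning equivalent to $u$.

For parsed examples we use only one fact about syntax. If the rules carry $X_1,\dots,X_p$, then the meaning of $d$ is $D_dX_1\cdots X_p$, for a closed term $D_d$ depending only on $d$. The upper bounds for parsed examples thus apply to any syntactic theory with this property.

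**Grammar Induction Problem.** *How many examples must a grammar cover before it is guaranteed to cover most other examples from the same source?*

**Theorem 1 (Capacity Theorem).** *For every $s$ there is a constant $C_0$ with the following property. Let $\sigma$ and the types of the constants have size at most $s$. The closed terms of type $\sigma$ can be partitioned into at most $2^{C_0L\log(L+|\Sigma|)}$ classes such that, whenever $X,Y$ are in the same class, $D:\sigma\to t$ is closed, and the logical form of $DX$ has size at most $L$, we have $DX=DY$.*

The context $D$ may be of any size and may use any types internally.

## Factoring a Meaning into Pieces

### Coding

We first reduce to one base type $o$ and a simple signature, using the reflection and reification maps of Berger and Schwichtenberg (1991). The new constants are $\mathsf{app}:o\to o\to o$, $\mathsf{lam}:(o\to o)\to o$, a constant $\hat c:o$ for each $c\in\Sigma$, and infinitely many spare constants of type $o$. The *code* of a long normal term, with all variables retyped as $o$, is given by

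$$\ulcorner x\urcorner=x,\quad \ulcorner c\urcorner=\hat c,\quad \ulcorner MN\urcorner=\mathsf{app}\,\ulcorner M\urcorner\ulcorner N\urcorner,\quad \ulcorner\lambda x.M\urcorner=\mathsf{lam}(\lambda x.\,\mathsf{app}\,x\,\ulcorner M\urcorner).$$

Call a long normal term *guarded* if every $\mathsf{lam}$ in it occurs as $\mathsf{lam}(\lambda y.\,\mathsf{app}\,y\,P)$. Codes are guarded.

Let $\alpha^*$ be $\alpha$ with every base type replaced by $o$. Define $\mathrm{up}_\alpha:o\to\alpha^*$ and $\mathrm{down}_\alpha:\alpha^*\to o$ as the identity at base types, and otherwise by

$$\mathrm{up}_{\alpha\to\beta}=\lambda n\,x.\ \mathrm{up}_\beta(\mathsf{app}\,n\,(\mathrm{down}_\alpha x)),$$
$$\mathrm{down}_{\alpha\to\beta}=\lambda f.\ \mathsf{lam}(\lambda y.\,\mathsf{app}\,y\,(\mathrm{down}_\beta(f(\mathrm{up}_\alpha y)))).$$

Let $M^*$ be $M$ with each type $\alpha$ replaced by $\alpha^*$ and each constant $c:\alpha$ replaced by $\mathrm{up}_\alpha\hat c$. This map preserves application and βη-equality.

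**Lemma 1.** *If $M$ has logical form $u$, then $M^*=\ulcorner u\urcorner$. The code determines $u$ and has at most $\kappa|u|$ leaves, where $\kappa=3s+2$.*

*Proof.* Let $\theta$ replace each free variable $x$ of original type $\gamma$ by $\mathrm{up}_\gamma x$. We show $\mathrm{down}_\alpha(N^*\theta)=\ulcorner N\urcorner$ by induction on the long normal term $N:\alpha$. For an abstraction, unfold $\mathrm{down}$. For $N=hN_1\cdots N_n$ of base type, unfold $n$ times the $\mathrm{up}$ in front of $h$. In both cases the induction hypothesis finishes the step. Taking $N=u$ gives the first claim.

The code shows $u$ without its type annotations, and these follow from the types of the constants. The term $u$ has $|u|-1$ applications. Each of its λ's is a leading λ of an argument of some leaf, and each leaf has a type of size at most $s$. So $u$ has at most $s|u|$ λ's. An application adds one leaf to the code, and a λ adds three. □

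Until the statement of Proposition 1, all terms are over the new signature.

### Lean Terms

**Definition 4.** The *weight* $\omega(R)$ of a term is its number of leaves minus its number of λ's. The term is *lean* if every λ binds at least one leaf and, in every subterm $MN$, the argument $N$ has positive weight. A lean term of weight $0$ is *trivial*.

For a lean term,

$$\omega(R)=\#\{\text{constant or free leaves}\}+\sum_{\lambda}\bigl(\#\{\text{leaves bound by this }\lambda\}-1\bigr).$$

So $\omega(R)\ge0$, and $\omega(R)>0$ if $R$ contains a constant, a free variable, or a closed subterm of positive weight. A trivial term is closed and constant-free, and each of its λ's binds exactly one leaf. Weight is additive over application and is unchanged by η-expansion.

**Lemma 2.** *A β-step takes a lean term to a lean term of at least the same weight. It takes a trivial term to a trivial term.*

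*Proof.* Let the redex be $(\lambda x.M)N$, where $x$ occurs $k\ge1$ times and $\omega(N)=n\ge1$. The redex has weight $\omega(M)+n-1$. Its contractum has weight $\omega(M)+k(n-1)$, which is no smaller, and is equal when $k=1$.

Since $k\ge1$, no variable loses all its occurrences. An argument inside $N$ is unchanged. An argument inside $M$ has leaves of weight $1$ replaced by terms of weight $n$. An argument containing the redex does not lose weight. So the result is lean. In a trivial term, $k=1$. □

**Lemma 3.** *Let $R:\rho$ be closed, lean and β-normal, with $\omega(R)\le n$, and put $r=\max(\|\rho\|,3)$. Its long normal form has at most $\|\rho\|-1+rn$ leaves. Up to equality, there are at most $(\ell+|\Sigma|+3)^\ell$ such terms without spare constants, where $\ell=r(n+1)$.*

*Proof.* The long normal form has the same weight, and each of its λ's binds a leaf. Let it have $m$ leaves. Let $T$ be the sum of the sizes of their types, and let $B$ be the sum over all λ's of the size of the bound variable's type.

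The leading λ's of a long normal term of type $\alpha$ contribute $\|\alpha\|-1$ to $B$. Every λ leads either the whole term or an argument of some leaf. The arguments of a leaf of type $\beta$ together contribute at most $\|\beta\|-1$. Hence

$$B\le\|\rho\|-1+T-m.$$

Now choose one leaf for each λ. There remain $\omega(R)$ leaves, each with a type of size at most $r$. So $T\le B+rn$. The two inequalities give $m\le\|\rho\|-1+rn$.

A long normal term of known type is determined by its list of leaves, where a variable is named by the rank of its λ from the left. There are at most $\ell$ λ's and $|\Sigma|+2$ constants. Padding the list to length $\ell$ gives the count. □

In particular, each type has finitely many trivial terms up to equality, and $o$ has none.

### Usages

A *usage* describes how a term treats its arguments. An *item* is a usage together with one more datum: either the term has positive weight, or it equals a specified trivial term. For each type $\alpha$ we define finite sets $U(\alpha)$ of usages and $I(\alpha)$ of items, and a simple type $\lfloor\tau\rfloor$ for each usage $\tau$.

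- $U(o)=\{o\}$ and $\lfloor o\rfloor=o$.
- For each $\tau\in U(\alpha)$, the set $I(\alpha)$ contains the *live* item $(\tau,\star)$. It also contains a *static* item $(\tau,K)$ for each long normal form $K$ of a trivial term of type $\lfloor\tau\rfloor$.
- $U(\alpha\to\beta)$ consists of all $S\to\tau$ with $S\subseteq I(\alpha)$ and $\tau\in U(\beta)$. If the live items of $S$, in a fixed order, are $i_j=(\tau_j,\star)$ for $j=1,\dots,k$, then $\lfloor S\to\tau\rfloor=\lfloor\tau_1\rfloor\to\dots\to\lfloor\tau_k\rfloor\to\lfloor\tau\rfloor$.

These sets are finite by Lemma 3 and do not depend on $\Sigma$. Note that $I(o)=\{(o,\star)\}$. We write $\iota$ for the usage $\{(o,\star)\}\to o$.

A lean term $R:\lfloor\tau\rfloor$ *fits* $(\tau,\star)$ if $\omega(R)>0$. It fits $(\tau,K)$ if it is trivial and $R=K$. It therefore fits exactly one item with usage $\tau$.

We now define judgments $\Gamma\vdash M:\tau\Rightarrow R$, where $\Gamma$ is a set of entries $x:i$. For an item $i$ with usage $\tau$, we write $\Gamma\vdash M:i\Rightarrow R$ if in addition $R$ fits $i$. For each variable $x$ and usage $\tau$, let $x_\tau$ be a new variable of type $\lfloor\tau\rfloor$.

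- **(Const)** $\vdash c:\tau_c\Rightarrow c$. Here $\tau_c=o$ if $c$ has type $o$, $\tau_{\mathsf{app}}=\{(o,\star)\}\to\iota$, and $\tau_{\mathsf{lam}}=\{(\iota,\star)\}\to o$.
- **(Live)** $x:(\tau,\star)\vdash x:\tau\Rightarrow x_\tau$.
- **(Static)** $x:(\tau,K)\vdash x:\tau\Rightarrow R$, for any $R$ that fits $(\tau,K)$.
- **(Abs)** Suppose $\Gamma\vdash M:\tau\Rightarrow R$. Let $S$ be the set of items that $\Gamma$ gives to $x$, and let $\Gamma'$ be the rest of $\Gamma$. Then $\Gamma'\vdash\lambda x.M:S\to\tau\Rightarrow\lambda x_{\tau_1}\cdots x_{\tau_k}.R$.
- **(App)** Suppose $\Gamma_0\vdash M:S\to\tau\Rightarrow R$, and $\Gamma_i\vdash N:i\Rightarrow R_i$ for every $i\in S$. Then $\Gamma_0\cup\bigcup_i\Gamma_i\vdash MN:\tau\Rightarrow R\,R_{i_1}\cdots R_{i_k}$.

In the last two rules, $i_j=(\tau_j,\star)$ are the live items of $S$. There is no weakening.

Induction on derivations gives four invariants:

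1. $\Gamma$ mentions only free variables of $M$.
2. The constants of $R$ occur in $M$.
3. The free variables of $R$ are exactly the $x_\tau$ with $x:(\tau,\star)$ in $\Gamma$.
4. $R$ is lean and has type $\lfloor\tau\rfloor$.

For the third invariant, note that an $R_i$ omitted by (App) is closed, so its $\Gamma_i$ has no live entry. The third invariant ensures that (Abs) creates no vacuous λ.

**Example.** Let $X=\lambda f\,x.\,f(\cdots(fx))$, with $n\ge2$ occurrences of $f$. If $f$ has the item $(\iota,\star)$, then $X$ translates to itself, with weight $n-1$. If $f$ has the item $(\iota,\lambda y.y)$, the translation is trivial and equals $\lambda x.x$. If $f$ has the item $(\emptyset\to o,\star)$, so that it ignores its argument, the translation is $\lambda f.f$. The number $n$ survives only in the first case, where it also forces a large output.

**Lemma 4 (Soundness).** *If $\vdash M:o\Rightarrow R$ and $M$ is closed, then $M=R$.*

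*Proof.* Define relations $\approx_\tau$ between closed terms. Let $M\approx_oR$ mean $M=R$. For an item $i$ with usage $\tau$, let $N\approx_iR$ mean that $N\approx_\tau R$ and, if $i=(\tau,K)$, that $R=K$. Let $M\approx_{S\to\tau}R$ mean that

$$MN\approx_\tau R\,R_{i_1}\cdots R_{i_k}\quad\text{whenever } N\approx_iR_i\text{ for all }i\in S .$$

All these relations respect βη-equality on both sides.

We claim the following. Suppose $\Gamma\vdash M:\tau\Rightarrow R$. Let $\theta$ be a closing substitution for $M$, and let $\theta x\approx_iR_{x,i}$ for every entry $x:i$ of $\Gamma$. Let $\theta'$ replace each $x_{\tau'}$ by $R_{x,(\tau',\star)}$. Then $M\theta\approx_\tau R\theta'$.

We argue by induction on the derivation. For (Const), only $\mathsf{lam}$ needs comment. If $N\approx_\iota R'$, then $Ny=R'y$ for a spare constant $y$ occurring in neither term. So $N=R'$ and $\mathsf{lam}\,N=\mathsf{lam}\,R'$.

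The case (Live) is the hypothesis. So is (Static), since $R=K=R_{x,i}$. For (Abs), extend the substitutions by the given arguments and β-reduce. For (App), the induction hypothesis gives $N\theta\approx_iR_i\theta'$ for every $i\in S$, because for $i=(\tau',K)$ the term $R_i$ is closed and equals $K$. The definition of $\approx_{S\to\tau}$ then applies.

The lemma is the case $\Gamma=\emptyset$, $\tau=o$. □

**Lemma 5 (Completeness).** *If $M:o$ is closed and its long normal form is guarded, then $\vdash M:o\Rightarrow R$ for some $R$.*

*Proof.* We first show how to undo the substitution of a closed term.

*Claim.* Let $N$ be closed and $\Gamma\vdash P[N/x]:\tau\Rightarrow R$. Then there are a set $S$ of items and a term $R'$ such that:

- $\Gamma\cup\{x:i\mid i\in S\}\vdash P:\tau\Rightarrow R'$;
- for each $i\in S$, some judgment $\vdash N:i\Rightarrow Q$ is derivable;
- $R$ arises from $R'$ by replacing each occurrence of a variable $x_{\tau'}$ by a closed term of positive weight, possibly a different one at each occurrence.

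We use induction on $P$. If $P$ is $x$, then $\Gamma$ is empty and $R$ is closed. Let $S=\{i\}$, where $i$ is the item with usage $\tau$ that $R$ fits. Take $R'=x_\tau$ if $i$ is live, and $R'=R$ otherwise. If $P$ is a constant or another variable, take $S=\emptyset$. If $P$ is an abstraction, apply the hypothesis to its body. The entries for the bound variable are unchanged, so the usage is unchanged.

If $P$ is an application, apply the hypothesis to every premise and take the union of the sets $S$. We must check that each new argument translation $R'_i$ still fits $i$. If it contains no $x_{\tau'}$, it is $R_i$. Otherwise $R'_i$ has a free variable and $R_i$ has a closed subterm of positive weight. Both then have positive weight, so $i$ is live and $R'_i$ fits it. This proves the claim.

We prove the lemma by induction on the size of the long normal form of $M$ and, for equal sizes, on the length of the longest β-reduction from $M$. There are four cases.

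1. $M$ is $(\lambda x.P)NN_1\cdots N_k$. The term $P[N/x]N_1\cdots N_k$ has a derivation by induction. Its head $P[N/x]$ receives some usage $\tau$. The claim, (Abs) and (App) give the same usage to $(\lambda x.P)N$. Since (App) tests only the usage of its function part, the remaining $k$ steps can be repeated.
2. $M$ is a constant. Use (Const).
3. $M$ is $\mathsf{app}\,M_1M_2$. Each $M_j$ has a translation by induction. It fits $(o,\star)$, the only item of type $o$. Use (Const) and (App).
4. $M$ is $\mathsf{lam}\,P$. Let $y$ be a spare constant not in $P$. The long normal form of $Py$ is guarded, is smaller, and has the form $\mathsf{app}\,y\,P_0$. By induction $\vdash Py:o\Rightarrow R$, with a premise $\vdash P:S\to o\Rightarrow R_0$. By Lemma 4, $R=\mathsf{app}\,y\,P_0$. If $S$ were empty, $R$ would be $R_0$, which does not contain $y$. So $S\to o$ is $\iota$, and $R$ is $R_0y$. Then $R_0$ contains $\mathsf{app}$, so it fits $(\iota,\star)$. Use (Const) and (App). □

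### Pieces

We return to the original signature and fix a type $\sigma$.

For a closed $X:\sigma$, the *profile* $\mathrm{Prof}(X)$ is the set of items $i\in I(\sigma^*)$ such that $\vdash X^*:i\Rightarrow R$ for some $R$. For each live $i$ in the profile, fix one such $R$. Its β-normal form is the *piece* $X^i$. By Lemma 2, pieces are lean and have positive weight.

For a closed $D:\sigma\to t$, let $\mathrm{Req}(D)$ be the family of sets $S\subseteq I(\sigma^*)$ such that $\vdash D^*:S\to o\Rightarrow R$ for some $R$. Fix one such $R$ and call it $D^S$. The pieces depend only on $X$, and the terms $D^S$ depend only on $D$.

**Proposition 1.** *Let $DX$ have logical form $u$.*

*(a) Some $S\in\mathrm{Req}(D)$ is contained in $\mathrm{Prof}(X)$.*

*(b) For every such $S$, with live items $i_1,\dots,i_k$,*

$$\ulcorner u\urcorner=D^SX^{i_1}\cdots X^{i_k}\qquad\text{and}\qquad\sum_j\omega(X^{i_j})\le\kappa|u|.$$

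*Proof.* By Lemmas 1 and 5, $D^*X^*$ has a derivation. Its last rule is (App), which gives (a).

For (b), combine the fixed derivations by (App). Lemmas 4 and 1 give the equation. Its right-hand side is lean, so by Lemma 2 its weight is at most that of its normal form. This is at most the number of leaves of $\ulcorner u\urcorner$. Finally, weight is additive and $\omega(D^S)\ge0$. □

**Definition 5.** The *$L$-sketch* of $X$ records $\mathrm{Prof}(X)$. For each live item $i$ in the profile, it also records $X^i$ up to equality if $\omega(X^i)\le\kappa L$, and the mark "large" otherwise.

*Proof of Theorem 1.* Partition the terms by their $L$-sketches. Let $X$ and $Y$ have the same sketch, and let $DX$ have a logical form of size at most $L$. Choose $S$ by Proposition 1(a). By part (b), the pieces of $X$ indexed by $S$ have weight at most $\kappa L$. So $Y$ has the same pieces, and $S\subseteq\mathrm{Prof}(Y)$. Applying (b) to $Y$ shows that $DX$ and $DY$ have the same code. Hence $DX=DY$.

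The number of items and the sizes of the types $\lfloor\tau\rfloor$ are bounded in terms of $s$. By Lemma 3, each recorded piece has at most $2^{C_1L\log(L+|\Sigma|)}$ possible values, with $C_1$ depending only on $s$. The bound on the number of sketches follows. □

## Induction from a Small Treebank

For a sufficiently large constant $C$ depending only on $s$, put

$$H=\begin{cases}C\,pL\log(L+|\Sigma|)&\text{for parsed examples,}\\ C\,pL\log(L+|\Sigma|+|V|+p)&\text{for unparsed examples.}\end{cases}$$

**Lemma 6.** *The grammars satisfying Assumption 1 fall into at most $2^H$ classes, such that grammars in one class cover the same examples of size at most $L$.*

*Proof.* For parsed examples, classify each rule's term by Theorem 1. Suppose $D_dX_1\cdots X_p$ has a logical form of size at most $L$. Replace the $X_j$ one at a time by terms of the same class. By Theorem 1, no replacement changes the logical form. Since $\sim$ preserves size, coverage is the same throughout a class.

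For unparsed examples, first delete the rules with more than $L$ terminals, which no sentence of length at most $L$ uses. A rule has at most $s$ nonterminal occurrences, so we may name the nonterminals from a set of size $ps+1$. Describe each remaining rule by its nonterminals, their types, its terminals with their positions, and the class of its term. This takes $O(L\log(L+|\Sigma|+|V|+p))$ bits per rule. Grammars with the same description have the same parse trees for short sentences, and the first case applies. □

**Theorem 2 (Small Treebank Theorem).** *Let $\mu$ be any distribution on parsed examples, or any distribution on unparsed examples. Draw*

$$m\ \ge\ \frac{H+\ln(1/\delta)}{\varepsilon}$$

*examples independently. With probability at least $1-\delta$, the following holds for every grammar that satisfies Assumption 1 and covers the sample: the examples of size at most $L$ that it fails to cover have probability at most $\varepsilon$.*

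*Proof.* Call a class of Lemma 6 bad if the examples of size at most $L$ that it fails to cover have probability greater than $\varepsilon$. The sample avoids these examples with probability at most $e^{-\varepsilon m}$. A union bound over the bad classes gives $2^He^{-\varepsilon m}\le\delta$. □

So within Assumption 1, a learner cannot overfit by enlarging its terms. For unparsed examples, the guarantee is that the annotated meaning is among the readings of the sentence. It becomes a guarantee of accuracy when the learned grammar gives each sentence at most one reading.

We next choose the examples instead of sampling them. Algorithm 1 is the halving method (Littlestone 1988), applied to the classes of Lemma 6.

**Algorithm 1:** Select_Representatives($E$)

```
E_R ← ∅;  W ← the set of all classes
while some e ∈ E is covered by at most half of the classes in W do
    E_R ← E_R ∪ {e}
    W ← the classes in W that cover e
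return E_R
```

**Theorem 3 (Representative Examples Theorem).** *Let $E$ be a finite or infinite set of parsed examples, all covered by one grammar satisfying Assumption 1.*

*(a) If all examples have size at most $L$, then Algorithm 1 selects at most $H$ of them. A majority vote of the classes that cover $E_R$ gives the annotation of every tree in $E$.*

*(b) With no bound on sizes, there is a finite $E_R\subseteq E$ such that every choice of terms that covers $E_R$ covers $E$.*

*Proof.* (a) Each round at least halves $W$, and the class of the covering grammar is never removed. So there are at most $H$ rounds. At the end, more than half of $W$ covers each example. A class gives a tree at most one logical form of size at most $L$, so the vote is correct.

(b) Let the rules have types $\sigma_1,\dots,\sigma_p$. Pack their terms into the single term $X=\lambda k.\,kX_1\cdots X_p$, of type $\sigma=(\sigma_1\to\dots\to\sigma_p\to t)\to t$. The meaning of $d$ is then $D'_dX$, where $D'_d=\lambda x.\,xD_d$. Proposition 1 holds for every type, so it applies to $\sigma$.

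The family $\mathrm{Req}(D'_d)$ takes finitely many values as $d$ varies. Choose one example of $E$ for each value that occurs. Call this finite set $E_0$, and let $L_0$ bound its sizes.

Suppose $X$ covers $E_0$ and $Y$ has the same $L_0$-sketch. Take any tree $d$ of $E$, and the tree $d_0$ of $E_0$ with the same family $\mathrm{Req}$. Proposition 1, applied to $d_0$, gives a set $S\subseteq\mathrm{Prof}(X)$ in this family whose pieces have weight at most $\kappa L_0$. So $Y$ has the same pieces. Proposition 1(b), applied to $d$ with this $S$, gives $D'_dX=D'_dY$.

Thus the choices of terms that cover $E_0$ induce only finitely many assignments of meanings to the trees of $E$. For each assignment that fails to cover $E$, add to $E_0$ one example on which it fails. □

The proof of (b) uses neither the shape of $D_d$ nor the existence of a solution. It therefore shows that every system of matching equations $D_nX_1\cdots X_p=u_n$, in finitely many simply typed unknowns, is equivalent to a finite subsystem. This is an analogue, for equations with a closed right-hand side, of Ehrenfeucht's compactness property of word equations (Albert & Lawrence 1985).

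## Lower Bounds

A bound proportional to $p$ is expected. We now show that a factor close to $L$ is needed too: one word of fixed type can store almost $L$ bits, of which each sentence reveals only one.

**Theorem 4 (Lower Bound Theorem).** *Let $\Sigma$ consist of $z:t$, $\neg:t\to t$ and $\wedge:t\to t\to t$. Let $\sim$ be generated by associativity and commutativity of $\wedge$, and let annotations be given only up to $\sim$. There are $s$ and $c>0$ such that, for all $p\ge7$ and all large $L$, there are an unambiguous typed syntax with $p$ rules satisfying Assumption 1 and a number $n\ge c\,pL/\log^5L$ with the following properties.*

*(a) Let $\varepsilon\le1/8$. For every learner, there are a choice of terms and a distribution on its parsed examples of size at most $L$ such that, given at most $n/(16\varepsilon)$ examples, the learner has error greater than $\varepsilon$ with probability at least $1/7$.*

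*(b) Every method that reconstructs the annotations of a covered corpus from a subset of its examples needs more than $n/5$ examples for some corpus with sizes at most $L$.*

*Proof.* Write $\langle a,b\rangle$ for $\neg(a\wedge b)$. On terms that are not conjunctions, this behaves under $\sim$ as an unordered pair. Write $\bar v$ for $\neg^vz$.

*A disjunction of equalities.* Let $\pi=(t\to t\to t)\to t$ and $[a,a']=\lambda k.\,k\,a\,a'$. Call $[a,a']$ *level* if $a\sim a'$. Define $\mathrm{or}:\pi\to\pi\to\pi$ by

$$\mathrm{or}=\lambda P\,Q\,k.\ P\bigl(\lambda a\,a'.\ Q\bigl(\lambda b\,b'.\ k\ \langle\langle a,b\rangle,\langle a',b'\rangle\rangle\ \langle\langle a,b'\rangle,\langle a',b\rangle\rangle\bigr)\bigr).$$

This is the usual OR gadget for tree isomorphism (see Jenner *et al.* 2003). There are two ways to match the outer unordered pairs. One succeeds exactly when $b\sim b'$, and the other exactly when $a\sim a'$. So $\mathrm{or}\,[a,a']\,[b,b']$ is level exactly when one of its arguments is level.

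If all four components have size at most $x-2$, the new components have size at most $4x-2$. We write $\mathrm{OR}$ for a complete binary tree of applications of $\mathrm{or}$.

*Addresses.* Let $k$ be the least power of two with $k\ge\log L$, and let $M=\lfloor L/(4k^5)\rfloor$. Fix a set $J\subseteq\{0,1\}^k$ of $M$ addresses. For $i,j\in J$, put

$$S_i=\{2r+i_r:0\le r<k\},\qquad T_j=\{2r+1-j_r:0\le r<k\}.$$

These sets intersect exactly when $i\ne j$. Hence the pair

$$G_{ij}=\mathop{\mathrm{OR}}_{y\in S_i}\ \mathop{\mathrm{OR}}_{v\in T_j}\ [\bar y,\bar v]$$

is level exactly when $i\ne j$. The tree of applications has depth $2\log k$, so the components of $G_{ij}$ have size at most $k^4(2k+2)-2$.

*The grammar.* Give $N$ and the start symbol $Z$ the type $t$. Give $F$ the type $\varphi=(t\to\pi)\to\pi$, and give $W$ the type $\varphi\to t$. There are six fixed rules and $p-6$ lexical rules.

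| Rule | Term |
|---|---|
| $N\Rightarrow \mathtt{zero}$ | $z$ |
| $N\Rightarrow \mathtt{succ}\ N$ | $\neg$ |
| $F\Rightarrow \mathtt{leaf}\ N$ | $\lambda y\,g.\ g\,y$ |
| $F\Rightarrow \mathtt{node}\ F\ F$ | $\lambda f\,f'\,g.\ \mathrm{or}\,(fg)\,(f'g)$ |
| $Z\Rightarrow W\ F$ | $\lambda x\,f.\ x\,f$ |
| $Z\Rightarrow \mathtt{default}$ | $z$ |
| $W\Rightarrow \mathtt{word}_q$ | $X_q$ |

The syntax is in prefix notation, so it is unambiguous. For each $i\in J$, fix an $F$-phrase whose term is $\lambda g.\,\mathrm{OR}_{y\in S_i}\,g\,\bar y$.

Choose bits $b_{qj}$ for $q\le p-6$ and $j\in J$. Let $\mathrm{sel}_0=\lambda a\,a'.a$ and $\mathrm{sel}_1=\lambda a\,a'.a'$, and set

$$X_q=\lambda f.\ \bigwedge_{j\in J}\ f\Bigl(\lambda y.\mathop{\mathrm{OR}}_{v\in T_j}[y,\bar v]\Bigr)\ \mathrm{sel}_{b_{qj}}.$$

The sentence made of $\mathtt{word}_q$ and the phrase for $i$ has the meaning $\bigwedge_jG_{ij}\,\mathrm{sel}_{b_{qj}}$. Its size is at most $4Mk^5\le L$. Up to $\sim$, the conjuncts with $j\ne i$ do not depend on the bits, while the conjunct with $j=i$ has two inequivalent values. So the annotation of this sentence depends only on $b_{qi}$, and it determines $b_{qi}$.

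We thus have $n=(p-6)M\ge c\,pL/\log^5L$ sentences whose annotations are independent bits.

(a) We use the argument of Ehrenfeucht *et al.* (1989). Give each of the $n$ sentences probability $8\varepsilon/n$, and give the remaining probability to $\mathtt{default}$. Choose the bits uniformly at random.

Each of the $n$ sentences is absent from the sample with probability at least $1/2$. The learner then errs on it with probability at least $1/2$. The error on these sentences therefore has expectation at least $2\varepsilon$, and it never exceeds $8\varepsilon$. So it exceeds $\varepsilon$ with probability at least $1/7$. Some fixed choice of bits attains this probability.

(b) There are $2^n$ corpora on these sentences, and they require distinct annotated subsets. The number of annotated subsets with at most $n/5$ examples is at most $2^{n/5}\sum_{r\le n/5}\binom nr\le2^{0.93n}$. □

Two other features of the upper bounds cannot be removed.

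**Proposition 2.** *(a) The constant $C_0$ of Theorem 1 is not bounded by an elementary function of $s$. (b) For a fixed $s$, the set $E_R$ of Theorem 3(b) may need $2^{p/2-1}$ examples.*

*Proof.* Let $\beta_0=t\to t\to t$, with its two projections as truth values. The Boolean connectives are definable at this type.

(a) We use the Boolean hierarchy of Statman (1979). Let $\beta_{h+1}=\beta_h\to\beta_0$. Let $B_0$ be the set of truth values, and let $B_{h+1}$ be the set of functions from $B_h$ to $B_0$.

By induction, every element of $B_h$ is represented by a closed term of type $\beta_h$, and equality on $B_h$ is definable. Indeed, a function in $B_{h+1}$ is a finite disjunction of equality tests, and two such functions can be compared on all the elements of $B_h$.

Distinct elements of $B_{h+1}$ are separated by a context $\lambda x.\,x\,a\,z\,(\neg z)$, where $a$ represents an element of $B_h$. The resulting logical forms have size at most $2$. So at $L=2$, the type $\beta_{h+1}$, of size $3h+6$, needs at least $|B_{h+1}|$ classes. This number is a tower of exponentials of height at least $h$.

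(b) Take the rules $Z\Rightarrow N_1$, $N_{m+1}\Rightarrow\mathtt e$, and $N_j\Rightarrow\mathtt a\,N_{j+1}\mid\mathtt b\,N_{j+1}$ for $j\le m$. Give each $N_j$ the type $\beta_0$. Annotate all $2^m$ sentences with $z$.

Given a sentence $w$, let $\mathtt e$ mean true. Let the $N_j$-rules used by $w$, for $j\le m$, carry the identity, and let their alternatives return false. Let the start rule carry $\lambda x.\,x\,(\neg z)\,z$. This grammar errs only on $w$. So $E_R$ must contain every sentence, while $p=2m+2$. □

## Conclusion and Future Work

We have shown that learning from a small semantic treebank does not require flat semantics. With $p$ rules and types of bounded size, arbitrary simply typed terms generalize from about $pL$ sentence annotations of size $L$. With unordered conjuncts, this is optimal up to logarithmic factors. The reason is that a term affects small logical forms only through a bounded profile and boundedly many small pieces.

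Three questions remain. We give no efficient method for finding a covering grammar, and it would be useful to know which restrictions weaker than flatness permit one. For unparsed examples we bound failures of coverage but not overgeneration. Finally, our lower bound uses the commutativity of conjunction, and we do not know whether the dependence on $L$ can be reduced when logical forms are compared literally.
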